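\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\CC}{\mathfrak{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\GG}{\mathrm{G}}
\newcommand{\Dom}{\mathrm{D}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathtt{P}}
\newcommand{\Sg}{\mathtt{S}}
\newcommand{\M}{\mathtt{M}}
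\newcommand{\EA}{\mathscr{E}_{\mathcal{A}}(\mathbb{H})}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title[Essential $m$-dissipativity for SCBF equations]{A short proof of essential $m$-dissipativity for stochastic convective Brinkman--Forchheimer equations with additive L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convective Brinkman--Forchheimer equations, L\'evy noise, invariant measure, Kolmogorov operator, essential $m$-dissipativity}
\subjclass[2020]{Primary 47D07, 60H15; Secondary 47H06}

\begin{abstract}
We consider the incompressible stochastic convective Brinkman--Forchheimer equations
\[
\mathrm{d}u+[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p]\dd t=\mathrm{d}L
\]
on the torus $\T^d$, where $r\geq3$ if $d=2$, $3\leq r\leq5$ if $d=3$, and $2\beta\mu\geq1$ if $r=3$. The noise $L$ is a centred, divergence free, $\HH^1$-valued L\'evy process with a finite moment of order $r+1$. We give a short proof of the theorem of Gautam and Mohan that the Kolmogorov operator, defined on exponential functions, is essentially $m$-dissipative in the $\mathrm{L}^2$-space of an invariant measure. The proof averages test functions along the noise and concludes by weak compactness. It uses neither an approximating equation nor derivatives of the flow, and it applies to every $\alpha>0$. Our hypothesis includes the square integrability of the jumps in $\HH^1$. This condition is not listed in the original statement, but we show that the a priori bound used in the original proof implies it.
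\end{abstract}

\maketitle

\section{Introduction}

The convective Brinkman--Forchheimer equations are the Navier--Stokes equations with an added absorption term, and they describe flow through a porous medium. On the torus $\T^d=\R^d/\mathbb{Z}^d$, their stochastic version (the SCBF system) for the velocity $u$ and the pressure $p$ reads
\begin{equation}\label{scbf}
\left\{
\begin{aligned}
&\mathrm{d}u+[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p]\dd t
=\sqrt{\Q}\dd\W+\int_Z\GG(z)\,\widetilde\pi(\mathrm{d}t,\mathrm{d}z),\\
&\nabla\cdot u=0.
\end{aligned}
\right.
\end{equation}
Here $\mu,\alpha,\beta>0$, $\W$ is a cylindrical Wiener process, and $\widetilde\pi$ is a compensated Poisson random measure with intensity $\lambda$. Throughout, the parameters lie in the range treated in \cite{GM}:
\begin{equation}\label{range}
d\in\{2,3\},\qquad r\geq3,\qquad r\leq5\ \text{ if } d=3,\qquad 2\beta\mu\geq1\ \text{ if } r=3.
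\end{equation}
Let $\eta$ be an invariant measure of \eqref{scbf}. The transition semigroup has a generator $\N_2$ in $\mathrm{L}^2(\eta)$, and It\^o's formula produces an explicit integro-differential operator $\N_0$ on exponential functions. Gautam and Mohan \cite[Theorem 5.2]{GM} identify $\N_2$ with the closure of $\N_0$. This article gives a simpler proof of that result, under the moment conditions of Hypothesis \ref{hyp}.

\subsection{Literature survey}
For the well-posedness of the SCBF system with jumps we refer to \cite{Mo,KCM}, and for the critical deterministic equation to \cite{HR}. Essential $m$-dissipativity of perturbed Ornstein--Uhlenbeck operators was studied by Da Prato and Tubaro \cite{DT} in $\mathrm{L}^1$, and by Da Prato and R\"ockner \cite{DR} in $\mathrm{L}^2$. Lescot and R\"ockner \cite{LR} treated singular drifts with L\'evy noise, and Marinelli and Scarpa \cite{MS} obtained an $\mathrm{L}^1$ result in the variational setting. For two-dimensional fluid models with Gaussian noise, see \cite{BDD,DP,GM2}, where exponential moments of $\eta$ are used. The closest work is \cite{GM}, which shows that the absorption term makes exponential moments unnecessary.

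The usual method in this literature is to regularize the drift and to solve the regularized resolvent equation. One then shows that the solution belongs to the domain of $\overline{\N_0}$, and removes the regularization by means of a uniform gradient bound and the integrability of the drift with respect to $\eta$. We keep these last two ingredients, with a Lipschitz bound in place of the gradient bound.

\subsection{Difficulties and approaches}
The resolvent of $\N_2$ preserves Lipschitz functions, but $\N_0$ involves second derivatives. The regularization serves to bridge this gap. We bridge it with the explicit semigroup $\Sg_t\varphi(y)=\E\varphi(y+L(t))$, where $L$ is the noise. If $F$ denotes the drift and $\varphi$ is a linear combination of exponentials, then so is $\M_t\varphi=\frac1t\int_0^t\Sg_s\varphi\dd s$, and
\[
\N_0\M_t\varphi=\frac{\Sg_t\varphi-\varphi}{t}-(F,\DD\M_t\varphi).
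\]
In time $t$, the stationary solution departs from the motion driven by the noise alone by $O(t)$. Hence the right-hand side differs from the difference quotient of the true semigroup by an error controlled by the Lipschitz constant of $\varphi$. This error does not have to tend to zero. Boundedness is enough, because a closed subspace is weakly closed.

The individual devices are classical. Time averages of a semigroup, and the use of bounded difference quotients to recognize the domain of a generator in a reflexive space, can be found in \cite[Chapter II]{EN}. Our a priori estimate combines Nirenberg's difference quotients with the convexity argument behind the regularity of gradient flows, see \cite{Br} and, in the stochastic case, \cite{Ge}.

\subsection{Novelties and advantages}\label{nov}
The argument differs from that of \cite{GM} in three respects.
\begin{enumerate}
\item \textbf{No approximating equation.} We do not truncate the nonlinearities, differentiate the flow, or solve an auxiliary Kolmogorov equation. Membership in the domain of $\overline{\N_0}$, for which \cite{GM} refers to an argument in \cite{DP}, is proved directly.
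\item \textbf{One a priori bound.} We need only $\int\|F\|_{\HH}^2\dd\eta<\infty$ and the short-time estimate from which it follows. Both come from the energy equality. There are no weighted $\HH^2$-estimates, no interpolation inequalities, and no separate cases according to $d$ and $r$.
\item \textbf{Arbitrary Darcy coefficient.} The lower bound on $\alpha$ imposed in \cite{GM} for $r>3$ is dropped, and $\eta$ may be any invariant measure.
\end{enumerate}

One point about the hypotheses needs care. In \cite[Theorem 5.2]{GM}, the condition $\int_Z\|\GG\|_{\HH^1}^{2m}\dd\lambda<\infty$ is listed for $m=2,3,\frac{r+1}{2}$. We use it for $m=1$ and $m=\frac{r+1}{2}$. If $\lambda$ is finite, the case $m=1$ follows from $m=2$. If $\lambda$ is infinite, it is a tacit assumption of \cite{GM}: Remark \ref{necessary} shows that the a priori bound on which the proof there rests is false without it. Our theorem therefore covers every case of \cite[Theorem 5.2]{GM} in which that bound holds. We claim nothing when $\int_Z\|\GG\|_{\HH^1}^{2}\dd\lambda=\infty$.

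\subsection{Organization of the article}
Section \ref{sec2} contains the deterministic inequalities, and Section \ref{sec3} the stochastic background. The a priori bound is Proposition \ref{apriori} in Section \ref{sec4}. The main result, Theorem \ref{main}, is proved in Section \ref{sec5}.

\section{Mathematical framework}\label{sec2}

\subsection{Function spaces}
Let $\HH$, $\V$ and $\widetilde{\LL}^{q}$ be the spaces of divergence free vector fields in $\LL^2(\T^d)$, $\HH^1(\T^d)$ and $\LL^q(\T^d)$, with $\|y\|_{\V}^2=\|y\|_{\HH}^2+\|\nabla y\|_{\LL^2}^2$. We write $(\cdot,\cdot)$ for the inner product of $\HH$ and $\langle\cdot,\cdot\rangle$ for the pairing of $\V'$ with $\V$. By \eqref{range} and Sobolev's theorem,
\[
\V\hookrightarrow\widetilde{\LL}^{r+1}\hookrightarrow\widetilde{\LL}^4 .
\]
The space of bounded Lipschitz functions $\varphi:\HH\to\R$ is $\Lip_b(\HH)$, and $\Lip(\varphi)$ is the Lipschitz constant. The letter $C$ denotes constants that may change from line to line.

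\subsection{The drift operator}
The form $b(x,y,v)=\int_{\T^d}(x\cdot\nabla)y\cdot v$ is continuous on $\V^3$ and antisymmetric in its last two arguments. Define $\A,\B,\CC,F:\V\to\V'$ by
\begin{gather*}
\langle\A y,v\rangle=\int_{\T^d}\nabla y:\nabla v,\qquad
\langle\B(y),v\rangle=b(y,y,v),\qquad
\langle\CC(y),v\rangle=\int_{\T^d}|y|^{r-1}y\cdot v,\\
F(y)=\mu\A y+\alpha y+\B(y)+\beta\CC(y).
\end{gather*}
The Stokes operator $\A$ has domain $\Dom(\A)=\V\cap\HH^2(\T^d)$. We fix an orthonormal basis $\{e_k\}$ of $\HH$ made of its eigenfunctions, and let $\Pi_n y=\sum_{k\leq n}\langle y,e_k\rangle e_k$.

The next lemma is a form of the known monotonicity property of $F$ (cf.\ \cite{Mo}) in which one positive term is retained.

\begin{lemma}\label{monolem}
There is $c\geq0$ such that, for all $x,y\in\V$,
\begin{equation}\label{mono}
\langle F(x)-F(y),x-y\rangle\geq\frac1{4\mu}\big\||x|(x-y)\big\|_{\LL^2}^2-c\|x-y\|_{\HH}^2 .
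\end{equation}
\end{lemma}

\begin{proof}
By \eqref{range}, we can choose $c\geq0$ with $\frac\beta2s^{r-1}\geq\frac{s^2}{4\mu}-\frac c2$ for all $s\geq0$. Put $v=x-y$. In the pointwise identity
\[
(|x|^{r-1}x-|y|^{r-1}y)\cdot v=\tfrac12(|x|^{r-1}+|y|^{r-1})|v|^2+\tfrac12(|x|^{r-1}-|y|^{r-1})(|x|^2-|y|^2)
\]
the last term is non-negative. Hence
\[
\beta\langle\CC(x)-\CC(y),v\rangle\geq\frac1{4\mu}\big\||x|v\big\|_{\LL^2}^2+\frac1{4\mu}\big\||y|v\big\|_{\LL^2}^2-c\|v\|_{\HH}^2 .
\]
Moreover,
\[
\langle\B(x)-\B(y),v\rangle=-b(v,v,y)\geq-\mu\|\nabla v\|_{\LL^2}^2-\frac1{4\mu}\big\||y|v\big\|_{\LL^2}^2 .
\]
Adding these inequalities to $\langle\mu\A v+\alpha v,v\rangle\geq\mu\|\nabla v\|_{\LL^2}^2$ gives \eqref{mono}.
\end{proof}

\subsection{The potential}
For $y\in\V$ let
\[
\Phi(y)=\frac\mu2\|\nabla y\|_{\LL^2}^2+\frac\alpha2\|y\|_{\HH}^2+\frac{\beta}{r+1}\|y\|_{\LL^{r+1}}^{r+1},
\]
and set $\Phi=+\infty$ on $\HH\setminus\V$. The function $\Phi$ is convex, and its derivative on $\V$ is $\Phi'=F-\B$. Since $\langle\B(y),y\rangle=0$ and $\|\B(y)\|_{\V'}\leq\|y\|_{\LL^4}^2$, the inequalities of H\"older and Young give
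\begin{equation}\label{growth}
\langle F(y),y\rangle\geq2\Phi(y),\qquad |\langle F(y),v\rangle|\leq C\big(1+\Phi(y)+\Phi(v)\big),\qquad y,v\in\V.
\end{equation}
The Hessian of $a\mapsto|a|^{r+1}/(r+1)$ has norm $r|a|^{r-1}$. Thus Taylor's formula, H\"older's inequality and the embedding $\V\hookrightarrow\widetilde{\LL}^{r+1}$ yield
\begin{equation}\label{taylor}
0\leq\Phi(y+v)-\Phi(y)-\langle\Phi'(y),v\rangle\leq C\big(1+\Phi(y)\big)\|v\|_{\V}^2+C\|v\|_{\V}^{r+1},\qquad y,v\in\V.
\end{equation}

\section{The SCBF system with L\'evy noise}\label{sec3}

\subsection{Stochastic setting}
We work on a filtered probability space satisfying the usual conditions. It carries a cylindrical Wiener process $\W$ on $\HH$ and an independent time homogeneous Poisson random measure $\pi$ on a measurable space $Z$, with $\sigma$-finite intensity $\lambda$. We put $\widetilde\pi=\pi-\mathrm{d}t\otimes\lambda$.

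\begin{hypothesis}\label{hyp}
The operator $\Q$ on $\HH$ is self-adjoint, non-negative and of trace class, and $\A^{\frac12}\Q^{\frac12}$ is Hilbert--Schmidt. The map $\GG:Z\to\V$ is measurable, and
\[
\int_Z\|\GG(z)\|_{\V}^{2m}\,\lambda(\mathrm{d}z)<\infty\qquad\text{for } m=1 \text{ and } m=\tfrac{r+1}{2}.
\]
\end{hypothesis}

Under this hypothesis,
\[
L(t)=\sqrt{\Q}\,\W(t)+J(t),\qquad J(t)=\int_0^t\!\!\int_Z\GG(z)\,\widetilde\pi(\mathrm{d}s,\mathrm{d}z),
\]
is a centred L\'evy process with c\`adl\`ag paths in $\V$. With $K=\E\|L(1)\|_{\V}^2$, we have
\begin{equation}\label{moments}
\E\|L(t)\|_{\V}^2=Kt\quad(t\geq0),\qquad \E\|L(t)\|_{\V}^{r+1}\leq Ct\quad(0\leq t\leq1).
\end{equation}
The second bound follows from Gaussian scaling and the Bichteler--Jacod inequality \cite[Theorem 3.2]{MR}, which states that
\[
\E\|J(t)\|_{\V}^q\leq C_q\Big(t\int_Z\|\GG\|_{\V}^2\dd\lambda\Big)^{q/2}+C_q\,t\int_Z\|\GG\|_{\V}^q\dd\lambda,\qquad q\geq2 .
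\]
For $h\in\HH$, the L\'evy--Khintchine formula reads
\begin{equation}\label{LK}
\E e^{i(L(t),h)}=e^{-t\Psi(h)},\qquad
\Psi(h)=\frac12(\Q h,h)-\int_Z\big[e^{i(\GG,h)}-1-i(\GG,h)\big]\dd\lambda .
\end{equation}

\subsection{Well-posedness and the energy equality}
Call an adapted c\`adl\`ag $\HH$-valued process $X$ \emph{admissible} if, for every $t>0$, its paths belong a.s.\ to $\mathrm{L}^2(0,t;\V)\cap\mathrm{L}^{r+1}(0,t;\widetilde{\LL}^{r+1})$ and $\sup_{s\leq t}\E\|X(s)\|_{\HH}^2<\infty$. As in \cite{GM}, we take as known the well-posedness result that defines the semigroup (see \cite[Theorem 3.6]{Mo} and \cite{KCM}). For each $y\in\HH$, the projected form of \eqref{scbf},
\begin{equation}\label{abs}
Y(t)=y-\int_0^tF(Y(s))\dd s+L(t)\qquad\text{in }\V',
\end{equation}
has a unique admissible solution $Y(t,y)$, and these solutions form a Markov process.

We also use It\^o's formula for the square of the norm \cite[Theorem 2.1]{GS}, in the following form. Let $T$ be a bounded linear operator on $\HH$, and let
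\[
X(t)=X(0)-\int_0^tv(s)\dd s+TL(t)
\]
be admissible. Assume that $v$ is the sum of two progressively measurable processes with paths in $\mathrm{L}^2_{\mathrm{loc}}([0,\infty);\V')$ and $\mathrm{L}^{(r+1)/r}_{\mathrm{loc}}([0,\infty);(\widetilde{\LL}^{r+1})')$, respectively. Then
\begin{equation}\label{energy}
\|X(t)\|_{\HH}^2+2\int_0^t\langle v(s),X(s)\rangle\dd s=\|X(0)\|_{\HH}^2+t\,\E\|TL(1)\|_{\HH}^2+\mathfrak{m}(t),
\end{equation}
where $\mathfrak{m}$ is a martingale with mean zero that vanishes if $T=0$. For admissible $Y$, the process $v=F(Y)$ is of the required form, because $\|\B(y)\|_{\V'}\leq\|y\|_{\LL^4}^2$ and $r+1\geq4$.

Apply \eqref{energy} with $T=0$ to the difference of two solutions. By \eqref{mono} and Gr\"onwall's inequality,
\begin{equation}\label{lip}
\|Y(t,x)-Y(t,y)\|_{\HH}\leq e^{ct}\|x-y\|_{\HH}\quad\text{a.s.},\qquad x,y\in\HH .
\end{equation}

\section{Invariant measures}\label{sec4}

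\subsection{The transition semigroup and the Kolmogorov operator}
Let $\PP_t\varphi(y)=\E\varphi(Y(t,y))$, and fix any invariant probability measure $\eta$ of $\{\PP_t\}_{t\geq0}$. We write $\|\cdot\|_\eta$ for the norms of both $\mathrm{L}^2(\HH,\eta)$ and $\mathrm{L}^2(\HH,\eta;\HH)$. For $q=1,2$, the space $\Lip_b(\HH)$ is dense in $\mathrm{L}^q(\HH,\eta)$. Since the paths are right continuous, $\{\PP_t\}_{t\geq0}$ extends to a strongly continuous contraction semigroup on $\mathrm{L}^q(\HH,\eta)$. Its generator for $q=2$ is denoted by $\N_2$.

Let $\varphi_h(y)=e^{i(y,h)}$, and let $\EA$ consist of the real-valued linear combinations of the functions $\varphi_h$, $h\in\Dom(\A)$. We work with real functions, and the complex case follows by linearity. For $\varphi\in\EA$ and $y\in\V$, the Kolmogorov operator is
\begin{align*}
\N_0\varphi(y)&=\frac12\Tr[\Q\DD^2\varphi(y)]-\langle F(y),\DD\varphi(y)\rangle\\
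&\quad+\int_Z\big[\varphi(y+\GG(z))-\varphi(y)-(\GG(z),\DD\varphi(y))\big]\lambda(\mathrm{d}z),
\end{align*}
where $\DD$ is the gradient in $\HH$. On a single exponential this expression becomes
\begin{equation}\label{symbol}
\N_0\varphi_h=-\Psi(h)\varphi_h-\langle F,\DD\varphi_h\rangle .
\end{equation}

\subsection{Square integrability of the drift}
From now on, $Y(t)$ without a second argument is the solution whose initial value has law $\eta$ and is independent of $L$. Each $Y(t)$ has law $\eta$.

\begin{proposition}\label{apriori}
Assume \eqref{range} and Hypothesis \ref{hyp}. Then $y\in\V$ and $F(y)\in\HH$ for $\eta$-a.e.\ $y$, and there is a constant $C_0$ such that
\begin{equation}\label{bounds}
\E\|Y(t)-Y(0)-L(t)\|_{\HH}^2\leq C_0^2t^2\quad(0\leq t\leq1),\qquad \|F\|_\eta\leq C_0 .
\end{equation}
\end{proposition}

\begin{proof}
We apply \eqref{energy} three times.

\smallskip\noindent
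\textbf{Step 1:} \emph{$\Phi$ is integrable.} By \eqref{energy} for $X=Y(\cdot,y)$ and by \eqref{growth},
\[
4\,\E\int_0^t\Phi(Y(s,y))\dd s\leq\|y\|_{\HH}^2+Kt .
\]
For $R>0$, invariance therefore gives
\[
\int_{\HH}(\Phi\wedge R)\dd\eta=\int_{\HH}\frac1t\int_0^t\PP_s(\Phi\wedge R)\dd s\dd\eta
\leq\int_{\HH}\min\Big\{R,\frac{\|y\|_{\HH}^2}{4t}+\frac K4\Big\}\,\eta(\mathrm{d}y).
\]
Letting $t\to\infty$ and then $R\to\infty$, we get $\int_{\HH}\Phi\dd\eta\leq K/4$. In particular, $\eta(\V)=1$ and the stationary solution $Y$ is admissible.

\smallskip\noindent
\textbf{Step 2:} \emph{$\|\B\|_\eta<\infty$.} Let $\tau$ be the translation by $\varepsilon>0$ in the $j$th space variable, and let $\delta=(\tau-\mathrm{I})/\varepsilon$, so that $\|\delta y\|_{\HH}\leq\|y\|_{\V}$. Apply \eqref{energy} to $X=\delta Y$, with $T=\delta$ and $v=\delta F(Y)$, and take expectations. All terms are integrable by \eqref{growth} and Step 1. By stationarity,
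\begin{equation}\label{shift}
2\int_{\HH}\langle\delta F(y),\delta y\rangle\,\eta(\mathrm{d}y)=\E\|\delta L(1)\|_{\HH}^2 .
\end{equation}
The right-hand side is at most $K$. Since $\tau F(y)=F(\tau y)$, Lemma \ref{monolem} for the pair $(y,\tau y)$ gives
\[
\int_{\HH}\big\||y|\,\delta y\big\|_{\LL^2}^2\,\eta(\mathrm{d}y)\leq2\mu K+4\mu c\int_{\HH}\|y\|_{\V}^2\,\eta(\mathrm{d}y)<\infty .
\]
For $y\in\V$ we have $\delta y\to\partial_jy$ in $\LL^2$ as $\varepsilon\to0$, and the map $v\mapsto\||y|v\|_{\LL^2}$ is lower semicontinuous on $\LL^2$. By Fatou's lemma, the same bound holds with $\partial_jy$ in place of $\delta y$. The claim follows from $\|\B(y)\|_{\HH}^2\leq\sum_{j=1}^d\||y|\partial_jy\|_{\LL^2}^2$.

\smallskip\noindent
\textbf{Step 3:} \emph{The first bound in \eqref{bounds}.} The process
\[
w(t)=Y(t)-Y(0)-L(t)=-\int_0^tF(Y(s))\dd s
\]
is admissible, because $Y(0)\in\V$ and $L$ is c\`adl\`ag in $\V$. We use \eqref{energy} with $T=0$, the decomposition $F=\Phi'+\B$, and the convexity of $\Phi$:
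\begin{align*}
\frac12\|w(t)\|_{\HH}^2
&=\int_0^t\Big[\big\langle\Phi'(Y(s)),Y(0)+L(s)-Y(s)\big\rangle-\big(\B(Y(s)),w(s)\big)\Big]\dd s\\
&\leq\int_0^t\Big[\Phi(Y(0)+L(s))-\Phi(Y(s))+\|\B(Y(s))\|_{\HH}\|w(s)\|_{\HH}\Big]\dd s .
\end{align*}
As $L(s)$ is centred, \eqref{taylor} and \eqref{moments} give $\E\Phi(y+L(s))-\Phi(y)\leq Cs(1+\Phi(y))$ for $y\in\V$ and $s\leq1$. Integrating against $\eta$ and using $\E\Phi(Y(s))=\int_{\HH}\Phi\dd\eta<\infty$, we obtain
\[
\E\Phi(Y(0)+L(s))-\E\Phi(Y(s))\leq Cs .
\]
Hence the finite quantity $\rho(t)=\sup_{s\leq t}(\E\|w(s)\|_{\HH}^2)^{1/2}$ satisfies $\rho(t)^2\leq Ct^2+2\|\B\|_\eta\,t\rho(t)$ for $t\leq1$. This implies $\rho(t)\leq C_0t$ with $C_0=\sqrt C+2\|\B\|_\eta$.

\smallskip\noindent
\textbf{Step 4:} \emph{The second bound in \eqref{bounds}.} By \eqref{growth} and Step 1, $\Pi_nF$ is $\eta$-integrable. The functions
\[
y\mapsto\frac1t\int_0^t\PP_s(\Pi_nF)(y)\dd s=-\frac1t\,\E\big[\Pi_nw(t)\,\big|\,Y(0)=y\big]
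\]
therefore converge to $\Pi_nF$ in $\mathrm{L}^1(\HH,\eta;\HH)$ as $t\to0$. By Step 3 their norms $\|\cdot\|_\eta$ are at most $C_0$, so $\|\Pi_nF\|_\eta\leq C_0$ by Fatou's lemma. Letting $n\to\infty$ gives $\int_{\HH}\sum_k\langle F(y),e_k\rangle^2\,\eta(\mathrm{d}y)\leq C_0^2$. Since the $e_k$ span a dense subspace of $\V$, this means that $F(y)\in\HH$ for $\eta$-a.e.\ $y$ and $\|F\|_\eta\leq C_0$.
\end{proof}

\begin{remark}[The moment with $m=1$]\label{necessary}
This remark justifies the comparison in Section \ref{nov} and is not used later. The proof in \cite{GM} relies on the bound
\begin{equation}\label{GMbound}
\int_{\HH}\big(\|\A y\|_{\HH}^2+\|\B(y)\|_{\HH}^2+\|\CC(y)\|_{\HH}^2\big)\,\eta(\mathrm{d}y)<\infty,
\end{equation}
see the proof of Proposition 5.1 there. Suppose only that $\Tr\Q+\int_Z\|\GG\|_{\HH}^2\dd\lambda<\infty$ and that \eqref{GMbound} holds. Step 1, with $\E\|L(1)\|_{\HH}^2$ in place of $K$, and the identity \eqref{shift} remain valid, and $\|F\|_\eta<\infty$. Since $\|\delta^*\delta y\|_{\HH}\leq\|\A y\|_{\HH}$, we get
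\[
\int_Z\|\delta\GG\|_{\HH}^2\dd\lambda\leq\E\|\delta L(1)\|_{\HH}^2=2\int_{\HH}(F(y),\delta^*\delta y)\,\eta(\mathrm{d}y)\leq2\|F\|_\eta\|\A\|_\eta
\]
for every $\varepsilon$ and $j$. Fatou's lemma gives $\int_Z\|\GG\|_{\V}^2\dd\lambda<\infty$. Thus \eqref{GMbound} implies the moment condition with $m=1$.
\end{remark}

\section{Essential $m$-dissipativity: the main result}\label{sec5}

\begin{proposition}[$\N_2$ extends $\N_0$]\label{ext}
Assume \eqref{range} and Hypothesis \ref{hyp}. Then $\EA\subset\Dom(\N_2)$, and $\N_2=\N_0$ on $\EA$.
\end{proposition}

\begin{proof}
Let $\varphi\in\EA$. By \eqref{symbol} and Proposition \ref{apriori}, $\N_0\varphi\in\mathrm{L}^2(\HH,\eta)$. Apply the one-dimensional It\^o formula to $e^{i(Y(t,y),h)}$ for each frequency $h$ of $\varphi$. The stochastic integrals are square integrable martingales, so
\[
\PP_t\varphi-\varphi=\int_0^t\PP_s\N_0\varphi\dd s .
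\]
Divide by $t$, let $t\to0$, and use strong continuity.
\end{proof}

\subsection{Approximation of Lipschitz functions}

\begin{lemma}\label{fejer}
For every $u\in\Lip_b(\HH)$ there are $\phi_n\in\EA$ with $\Lip(\phi_n)\leq\Lip(u)$ and $\|\phi_n-u\|_\eta\to0$.
\end{lemma}

\begin{proof}
Let $\theta_n:\R\to\R$ be the $4n$-periodic function equal to $s$ on $[-n,n]$ and to $2n-s$ on $[n,3n]$. It is $1$-Lipschitz. Hence
\[
g_n(\xi)=u\Big(\sum_{k=1}^n\theta_n(\xi_k)e_k\Big),\qquad\xi\in\R^n,
\]
is periodic in each variable and has Lipschitz constant at most $\Lip(u)$. Convolution with a product of Fej\'er kernels of sufficiently high order gives a real trigonometric polynomial $p_n$ with $\sup|p_n-g_n|\leq1/n$. The kernel is a probability density, so $\Lip(p_n)\leq\Lip(u)$. Put $\phi_n(y)=p_n((y,e_1),\dots,(y,e_n))$. These functions belong to $\EA$ and are uniformly bounded, and $|\phi_n(y)-u(\Pi_ny)|\leq1/n$ once $n\geq\|y\|_{\HH}$. Dominated convergence finishes the proof.
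\end{proof}

\subsection{Identification of the generator}

\begin{theorem}[The closure of $\N_0$ is $\N_2$]\label{main}
Let $\mu,\alpha,\beta>0$, assume \eqref{range} and Hypothesis \ref{hyp}, and let $\eta$ be any invariant probability measure of $\{\PP_t\}_{t\geq0}$. Then $\N_0$, with domain $\EA$, is dissipative in $\mathrm{L}^2(\HH,\eta)$, and $\overline{\N_0}=\N_2$. In particular, $\N_0$ is essentially $m$-dissipative.
\end{theorem}

\begin{proof}
The generator $\N_2$ is closed and $m$-dissipative. By Proposition \ref{ext}, $\N_0$ is dissipative and closable, and $\overline{\N_0}\subset\N_2$. It remains to show that $\Dom(\N_2)\subset\Dom(\overline{\N_0})$.

\smallskip\noindent
\textbf{Step 1:} \emph{Averaging along the noise.} For $\varphi\in\EA$ and $0<t\leq1$, set
\[
\Sg_t\varphi(y)=\E\varphi(y+L(t)),\qquad \M_t\varphi=\frac1t\int_0^t\Sg_s\varphi\dd s .
\]
The function $\M_t\varphi$ is an average of translates of $\varphi$. With \eqref{moments}, this gives
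\begin{equation}\label{avg}
\Lip(\M_t\varphi)\leq\Lip(\varphi),\qquad \sup_{\HH}|\M_t\varphi-\varphi|\leq\sqrt{Kt}\,\Lip(\varphi).
\end{equation}
By \eqref{LK}, $\Sg_s\varphi_h=e^{-s\Psi(h)}\varphi_h$. Thus $\M_t\varphi_h$ is a constant multiple of $\varphi_h$, and $-\Psi(h)\M_t\varphi_h=(\Sg_t\varphi_h-\varphi_h)/t$. By linearity and \eqref{symbol}, $\M_t\varphi\in\EA$ and
\[
\N_0\M_t\varphi=\frac{\PP_t\varphi-\varphi}{t}+\frac{\Sg_t\varphi-\PP_t\varphi}{t}-(F,\DD\M_t\varphi)\qquad\eta\text{-a.e.}
\]
Now $|\Sg_t\varphi(y)-\PP_t\varphi(y)|\leq\Lip(\varphi)\,\E\|Y(t,y)-y-L(t)\|_{\HH}$. By \eqref{bounds} and \eqref{avg}, each of the last two terms above has norm at most $C_0\Lip(\varphi)$. Therefore
\begin{equation}\label{key}
\|\N_0\M_t\varphi\|_\eta\leq\frac1t\|\PP_t\varphi-\varphi\|_\eta+2C_0\Lip(\varphi).
\end{equation}

\smallskip\noindent
\textbf{Step 2:} \emph{$\Dom(\N_2)\cap\Lip_b(\HH)\subset\Dom(\overline{\N_0})$.} Let $u\in\Dom(\N_2)\cap\Lip_b(\HH)$. For each $t\in(0,1]$, Lemma \ref{fejer} provides $u_t\in\EA$ with $\Lip(u_t)\leq\Lip(u)$ and $\|u_t-u\|_\eta\leq t$. Since $\PP_t$ is a contraction,
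\[
\|\PP_tu_t-u_t\|_\eta\leq\|\PP_tu-u\|_\eta+2t\leq t\big(\|\N_2u\|_\eta+2\big).
\]
By \eqref{avg} and \eqref{key}, the functions $\psi_t=\M_tu_t\in\EA$ satisfy
\[
\|\psi_t-u\|_\eta\leq t+\sqrt{Kt}\,\Lip(u),\qquad
\|\N_0\psi_t\|_\eta\leq\|\N_2u\|_\eta+2+2C_0\Lip(u).
\]
Along some sequence $t\to0$, the pairs $(\psi_t,\N_0\psi_t)$ therefore converge weakly in $\mathrm{L}^2(\HH,\eta)\times\mathrm{L}^2(\HH,\eta)$ to a pair $(u,g)$. The graph of $\overline{\N_0}$ is a closed linear subspace, so it is weakly closed. Hence $u\in\Dom(\overline{\N_0})$.

\smallskip\noindent
\textbf{Step 3:} \emph{Conclusion.} Fix $\kappa>c$. For $f\in\Lip_b(\HH)$, the function
\[
(\kappa\mathrm{I}-\N_2)^{-1}f=\int_0^\infty e^{-\kappa t}\PP_tf\dd t
\]
is bounded and, by \eqref{lip}, has Lipschitz constant at most $\Lip(f)/(\kappa-c)$. By Step 2, it belongs to $\Dom(\overline{\N_0})$. The resolvent maps $\mathrm{L}^2(\HH,\eta)$ continuously onto $\Dom(\N_2)$ with the graph norm, and $\Lip_b(\HH)$ is dense in $\mathrm{L}^2(\HH,\eta)$. Thus $\Dom(\overline{\N_0})$ is both dense and closed in $\Dom(\N_2)$ for the graph norm, and the two domains coincide.
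\end{proof}

\begin{thebibliography}{99}

\bibitem{BDD} V. Barbu, G. Da Prato and A. Debussche, The Kolmogorov equation associated to the stochastic Navier--Stokes equations in 2D, \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.} \textbf{7} (2004), 163--182.

\bibitem{Br} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, Amsterdam, 1973.

\bibitem{DP} G. Da Prato, \emph{Kolmogorov Equations for Stochastic PDEs}, Birkh\"auser, Basel, 2004.

\bibitem{DR} G. Da Prato and M. R\"ockner, Singular dissipative stochastic equations in Hilbert spaces, \emph{Probab. Theory Related Fields} \textbf{124} (2002), 261--303.

\bibitem{DT} G. Da Prato and L. Tubaro, Some results about dissipativity of Kolmogorov operators, \emph{Czechoslovak Math. J.} \textbf{51} (2001), 685--699.

\bibitem{EN} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}, Springer, New York, 2000.

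\bibitem{GM2} S. Gautam and M. T. Mohan, Kolmogorov equations for 2D stochastic convective Brinkman--Forchheimer equations: analysis and applications, arXiv:2412.20948.

\bibitem{GM} S. Gautam and M. T. Mohan, Kolmogorov equations for stochastic convective Brinkman--Forchheimer equations forced by L\'evy noise and its application to infinite horizon problems, arXiv:2606.27324.

\bibitem{Ge} B. Gess, Strong solutions for stochastic partial differential equations of gradient type, \emph{J. Funct. Anal.} \textbf{263} (2012), 2355--2383.

\bibitem{GS} I. Gy\"ongy and D. \v{S}i\v{s}ka, It\^o formula for processes taking values in intersection of finitely many Banach spaces, \emph{Stoch. Partial Differ. Equ. Anal. Comput.} \textbf{5} (2017), 428--455.

\bibitem{HR} K. W. Hajduk and J. C. Robinson, Energy equality for the 3D critical convective Brinkman--Forchheimer equations, \emph{J. Differential Equations} \textbf{263} (2017), 7141--7161.

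\bibitem{KCM} K. Kinra, F. Cipriano and M. T. Mohan, Martingale solution, invariant measure and ergodicity for stochastic convective Brinkman--Forchheimer equations on general domains in $\R^d$, arXiv:2109.05510.

\bibitem{LR} P. Lescot and M. R\"ockner, Perturbations of generalized Mehler semigroups and applications to stochastic heat equations with L\'evy noise and singular drift, \emph{Potential Anal.} \textbf{20} (2004), 317--344.

\bibitem{MR} C. Marinelli and M. R\"ockner, On maximal inequalities for purely discontinuous martingales in infinite dimensions, in \emph{S\'eminaire de Probabilit\'es XLVI}, Lecture Notes in Math. 2123, Springer, 2014. Theorem numbers refer to arXiv:1308.2648.

\bibitem{MS} C. Marinelli and L. Scarpa, Ergodicity and Kolmogorov equations for dissipative SPDEs with singular drift: a variational approach, \emph{Potential Anal.} \textbf{52} (2020), 69--103.

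\bibitem{Mo} M. T. Mohan, Well-posedness and asymptotic behavior of the stochastic convective Brinkman--Forchheimer equations perturbed by pure jump noise, arXiv:2008.08577.

\end{thebibliography}

\end{document}
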